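# Linkages for Which Fixed Point Clusters Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the dissimilarity between an element and a subset be computed from a symmetric matrix by a fixed rule, or linkage, such as the minimum, the mean, a quantile, or the sum. A $t$-cluster is a subset consisting of precisely those elements whose dissimilarity to it is at most $t$. We determine the linkages under which every matrix has a $t$-cluster for every $t$. Among monotone, lower semicontinuous averages they are exactly the space-conserving ones, and exactly those whose $t$-clusters are the local optima of a criterion additive over pairs. On an interval scale only a two-parameter family remains; trimmed means, for example, fail even for Euclidean distances. For sum-like linkages an additive criterion is again necessary. We also show that the clusters of an average are always nested, or always form a cover, iff the element-set dissimilarity is ultrametric.

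**Keywords.** Fixed points; Linkage functions; Space conservation; Clustering criteria; Hierarchical clustering.

### 1. Introduction

A cluster may be defined as a set that optimizes a criterion, or as a set that is consistent with itself: its members are close to it and the other elements are not. The second definition seems to leave much more freedom, since any measure of closeness can be used in it. However, a definition is of little use if nothing satisfies it. We show that for measures built from a dissimilarity matrix in the usual ways, a guarantee that self-consistent clusters exist already forces them to be local optima of a criterion.

The general form of the second definition is due to Genkin and Muchnik (1993). An *element-set dissimilarity* (ESD) on a finite set $U$ is a function $\pi(x,A)$ of $x\in U$ and $A\subseteq U$. The set $A$ is a *$t$-cluster* iff

$$A=\{x\in U:\ \pi(x,A)\le t\}. \tag{1.1}$$

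They proved existence for non-increasing ESD's, for integrable ones (increments of a set function), and for a class of ultrametric ones, and they left the general existence problem open. Related cluster concepts were studied by Mirkin (1987), Kempner, Mirkin, and Muchnik (1997), and Hennig (2002).

We consider ESD's generated from a matrix. By a *matrix* we always mean a symmetric array $d_{xy}$, $x\ne y$, with entries in a given real interval $I$. A *list* is a finite multiset of numbers from $I$. We write $|M|$ for the length of a list, $M+N$ for the union with multiplicities, $kM$ for $k$ copies of $M$, and $\delta_c$ for the list with the single entry $c$. For a function $\psi$, the sum of its values over the entries of $M$ is denoted by $\psi(M)$. The *view* $M(x,A)$ is the list of the numbers $d_{xy}$, $y\in A-x$. A *linkage* is a real function $L$ of lists, and it generates the ESD

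$$\pi(x,A)=L(M(x,A)). \tag{1.2}$$

Given $t$, a list is *accepted* if $L(M)\le t$ and *rejected* otherwise; we call this its *verdict*. The empty list is accepted, since otherwise the empty set would satisfy (1.1) trivially. This convention has no effect on clusters with two or more elements.

Besides the minimum, maximum, mean, and sum, many linkages are in use, among them ordered weighted averages (Yager 2000) and power means (Fernández and Gómez 2020). Our problem is to decide which linkages guarantee a solution of (1.1). For averages, the answer is a condition known from agglomerative clustering, *space conservation* (Lance and Williams 1967; Chen and Van Ness 1996):

$$\min\{L(M),L(N)\}\le L(M+N)\le\max\{L(M),L(N)\}. \tag{1.3}$$

The connection of conditions like (1.3) with additive representations is well known in voting theory (Young 1975), the theory of means (Páles 1982), utility theory (Dekel 1986), and statistics and risk measurement (Weber 2006; Gneiting 2011). The descent argument for symmetric additive weights is also standard (Hopfield 1982). Together they give the sufficiency of (1.3). Our main contribution is its necessity.

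The closest necessity results known to us concern pure Nash equilibria, of which $t$-clusters are an instance. Harks and Klimm (2012) and Gopalakrishnan, Marden, and Wierman (2014) show that guaranteed existence forces a potential in weighted congestion games and in cost sharing games. There the payoffs are sums over resources from the outset, whereas here additivity is the conclusion. Neary (2026) characterizes the graphs on which all binary games of strategic substitutes have an equilibrium, with payoffs chosen separately for each player. In our problem all elements use one rule, the data are symmetric, and under an average every pair of elements may interact.

Section 2 states the main theorem and reduces it to a linearity property, which is proved in Section 3 by constructing matrices without $t$-clusters. Section 4 lists the admissible linkages on an interval scale. Section 5 determines when $t$-clusters are nested and when they form a cover. Section 6 solves the existence problem for linkages resembling the sum.

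### 2. The Existence of $t$-clusters for Averaging Linkages

A linkage, defined on nonempty lists, is called *averaging* if it satisfies the following conditions:

- A1. $L$ is non-decreasing in each entry.
- A2. $L(kM)=L(M)$ for all $k\ge1$.
- A3. $L(\delta_c)=c$.

Thus $L(M)$ depends only on the relative frequencies of the values in $M$, and lies between $\min M$ and $\max M$. We call $L$ *regular* if $L(M)\le\liminf L(M_i)$ whenever the lists $M_i$ contain the same distinct values as $M$ and their frequencies converge to those of $M$. Single, complete, and average linkage are regular. So are the midrange, power means, trimmed means, and lower quantiles.

The *relocation procedure* starts from any set $A$. At each step it deletes one member whose view is rejected, or inserts one non-member whose view is accepted. It stops exactly at a $t$-cluster.

**Proposition 2.1 (main theorem).** *For a regular averaging linkage the following are equivalent:*

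- (i) *every matrix has a $t$-cluster for every $t$;*
- (ii) *$L$ is space-conserving;*
- (iii) *for every matrix and every $t$ there is a real function $\psi$ such that the criterion $f(A)=\sum_{\{x,y\}\subseteq A}\psi(d_{xy})$ satisfies*

$$\pi(x,A)\le t\iff f(A+x)\le f(A-x)\quad\text{for all }x,A; \tag{2.1}$$

- (iv) *the relocation procedure stops for every matrix, threshold, initial set, and order of steps.*

*The implications* (ii) ⇒ (iii) ⇒ (iv) ⇒ (i) *do not require regularity.*

Condition (iii) says that at each threshold the ESD behaves exactly as an integrable one. The proof rests on the next proposition, which also does not require regularity.

**Proposition 2.2.** *Let $L$ be an averaging linkage, $t$ a threshold, and $C\subseteq I$ a nonempty finite set. Suppose that every matrix with entries in $C$ has a $t$-cluster. Then there is a nonzero function $\psi:C\to\mathbb R$ such that, for all lists over $C$,*

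$$\psi(M)<0\ \Rightarrow\ M\text{ is accepted},\qquad \psi(M)>0\ \Rightarrow\ M\text{ is rejected}. \tag{2.2}$$

We prove it in Section 3.

*Proof of Proposition 2.1.* Note that (1.3) holds iff, for every $t$, the sum of two lists with the same verdict has that verdict too.

(ii) ⇒ (iii). Let $M_i$ and $N_j$ be the accepted and the rejected views occurring in the matrix. We need $\psi$ with all $\psi(M_i)\le0$ and all $\psi(N_j)>0$. If there is none, the theorem of the alternative for rational linear inequalities gives non-negative integers $a_i,b_j$, not all $b_j$ zero, with $\sum a_iM_i=\sum b_jN_j$. This list would be both accepted and rejected.

(iii) ⇒ (iv). A deletion strictly decreases $f$. An insertion enlarges $A$ and does not increase $f$. Hence no set is visited twice.

The implication (iv) ⇒ (i) is immediate.

(i) ⇒ (ii). Fix $t$, and let $M,N$ be nonempty lists over a finite set $C$ with the same verdict. We use induction on $|C|$. Take $\psi$ from Proposition 2.2, and let $C_0\ne C$ be its zero set.

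A list $R$ with an entry outside $C_0$ is accepted iff $\psi(R)\le0$. Indeed, only the case $\psi(R)=0$ is in doubt. Then $R$ has an entry $c$ with $\psi(c)<0$. All the lists $kR+\delta_c$ are accepted, and by regularity so is $R$.

If $M$ and $N$ are both lists over $C_0$, the induction hypothesis applies. Otherwise $M+N$ has an entry outside $C_0$. If both are accepted, then $\psi(M+N)\le0$. If both are rejected, then $\psi(M),\psi(N)\ge0$ and at least one of these numbers is positive. In either case $M+N$ has the required verdict. ■

The clusters obtained are non-trivial whenever this can be expected. If $d_{xy}\le t$, start the procedure from $\{x,y\}$. Either nothing is deleted or $f$ becomes negative, so the final set has at least two elements. It differs from $U$ if $t<\max_z\pi(z,U)$.

### 3. Matrices without $t$-clusters

In this section $L$, $t$, and $C$ are fixed, and all lists are over $C$. Put $g=\min C$ and $b=\max C$. If no accepted list contains $b$, then the indicator of $b$ satisfies (2.2). If no rejected list contains $g$, then the negative of the indicator of $g$ does. So we assume that

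$$\text{some accepted list contains }b,\text{ and some rejected list contains }g. \tag{3.1}$$

In particular $g<b$, the list $\delta_g$ is accepted, and $\delta_b$ is rejected. We write $\bar g=b$ and $\bar b=g$.

#### A. The boundary of acceptance

Regard nonempty lists as integer points of the set $\Omega$ of nonzero non-negative vectors indexed by $C$. For $\mu\in\Omega$, let $F_\mu(c)$ be the fraction of its total mass on values not exceeding $c$. Write $\mu\preceq\mu'$ if $F_\mu(c)\ge F_{\mu'}(c)$ for all $c\in C-b$, and $\mu\prec\mu'$ if all these inequalities are strict. Replicating two lists to a common length and sorting them, we see from A1 and A2 that $M\preceq N$ implies $L(M)\le L(N)$. Define

$$D_g=\{\mu:\ \mu\prec M\text{ for some accepted }M\},\qquad D_b=\{\mu:\ N\prec\mu\text{ for some rejected }N\}.$$

These sets are disjoint, open in $\Omega$, and invariant under positive scaling. With respect to $\preceq$, the set $D_g$ is closed downward and $D_b$ upward. Lists in $D_g$ are accepted and lists in $D_b$ are rejected. By (3.1), $\delta_g\in D_g$ and $\delta_b\in D_b$. Put

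$$\Omega^*=\{\mu\in\Omega:\ \mu(g)>0,\ \mu(b)>0\},\qquad B=\Omega^*\setminus(D_g\cup D_b).$$

The connected set $\Omega^*$ meets both $D_g$ and $D_b$, so $B$ is nonempty. Moreover,

$$\beta+\lambda\delta_c\in D_c\quad\text{for all }\beta\in B,\ \lambda>0,\ c\in\{g,b\}. \tag{3.2}$$

Indeed, a rational approximation of $\beta+\frac{\lambda}{2}\delta_g$ gives a list $M$ with $\beta+\lambda\delta_g\prec M\prec\beta$. It is accepted because $\beta\notin D_b$. The case $c=b$ is symmetric.

A probability vector $\nu$ is called a *switch of type* $p\in\{g,b\}$ if $\nu(\bar p)>0$ and for every $\lambda>0$:

- S1. $\nu+\lambda\delta_p\in D_p$.
- S2. Every list with entries in the support of $\nu$, and with frequencies close enough to those of $\nu+\lambda\delta_{\bar p}$, has the verdict of $\delta_{\bar p}$.

By (3.2), every probability vector in $B$ is a switch.

#### B. The construction

**Lemma.** *Let $\beta\in B$, let $\nu$ be a switch, and suppose that $\beta+\lambda\nu\notin B$ for some $\lambda>0$. Then some matrix with entries in $C$ has no $t$-cluster.*

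The idea is to make symmetric dissimilarities transmit influence in one direction only. Let a class $Y$ have views close to $\nu$, let a class $X$ have views close to $\beta$, and distribute the dissimilarities between them according to $\nu$. Then $Y$ changes the verdicts in $X$, while $X$ leaves the frequencies seen by $Y$ close to $\nu$. So a small class can control a much larger one, and this allows us to close a loop of negative feedback.

*Proof.* Let $p$ be the type of $\nu$. The ray $\beta+\lambda\nu$, $\lambda\ge0$, lies in $\Omega^*$, in which $B$ is closed. Replace $\beta$ by the last point of $B$ on this ray before the given point, and normalize it to total mass one. By connectedness there are $e\in\{g,b\}$ and $\lambda_1>0$ such that

$$\beta+\lambda\nu\in D_e\quad\text{for }0<\lambda\le\lambda_1. \tag{3.3}$$

Choose $r\in\{g,b\}$ so that an odd number of $p,e,r$ are equal to $b$.

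Let $u$ be the least value in the support of $\nu$, and take a rational $\rho>0$ with $4\rho\le\min\{\beta(g),\nu(u)\}$. Choose positive rationals

$$\xi\gg\tau_S\gg\eta\gg\tau_X\gg\sigma\gg\tau_Y\gg\varepsilon$$

in this order, each sufficiently small in terms of everything chosen before it. Finally take a large integer $n$ for which the sizes below are integers.

The set $U$ consists of four classes $Z,X,Y,S$, of sizes $n,\xi n,\eta n,\sigma n$. Fix $Z_0\subset Z$ of size $\rho n$. The dissimilarities are as follows.

(a) They equal $g$ inside $Z$ and inside $S$. They equal $p$ between $S$ and $Y$, and $r$ between $S$ and $X$.

(b) The $n$ dissimilarities to $Z$ from an element of $S$, $X$, or $Y$ have, respectively, the frequencies

$$(1-\tau_S)\beta+\tau_S\delta_{\bar r},\qquad (1-\tau_X)\beta+\tau_X\delta_{\bar e},\qquad (1-\tau_Y)\nu+\tau_Y\delta_{\bar p}.$$

Counts are rounded to adjacent integers, zero counts being kept. All elements of $S$ receive the same row. The dissimilarities to $Z_0$ equal $g$ for elements of $S\cup X$ and $u$ for elements of $Y$; the choice of $\rho$ permits this.

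(c) The remaining dissimilarities are drawn independently: from $\beta$ inside $X$, and from $\nu$ inside $Y$ and between $X$ and $Y$.

We fix an outcome of (c) with the following property. For every $T\subseteq X\cup Y$, and all but at most $\varepsilon n$ elements $v\in X\cup Y$, each coordinate of $M(v,T)$ is within $\varepsilon n$ of its expectation.

Such an outcome exists. If the property fails, there are a set $T$, a value $c$, and a set $T'$ of more than $\varepsilon n/(2|C|)$ elements whose deviations in coordinate $c$ exceed $\varepsilon n$ in size and have the same sign. The total deviation over $T'$ then exceeds $\varepsilon^2n^2/(2|C|)$ in size. For fixed $T,T',c$, this total is a sum of fewer than $n^2$ independent centered terms, one for each pair, each bounded by 2. By Hoeffding's (1963) inequality the event has probability at most $2\exp(-\varepsilon^4n^2/(32|C|^2))$. There are at most $|C|4^n$ choices of $T,T',c$, so for large $n$ the total probability is less than one.

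Suppose now that $A$ is a $t$-cluster.

*Step 1: $Z\subseteq A$.* The view of $z\in Z_0$ contains only $g$ and $u$, so it is accepted if $u=g$.

If $u\ne g$, then $\nu(g)=0$ and hence $p=g$. In this case $A\not\subseteq Y$, for otherwise the elements of $S$ would have accepted views without belonging to $A$. Take $w\in A\setminus Y$. Either $z=w$, or the view of $z$ contains $g$. In the latter case it is $\preceq\nu+\lambda\delta_g$ for small $\lambda>0$, and it is accepted by S1.

Thus $Z_0\subseteq A$. Now every element of $Z$ sees at least $\rho n-1$ entries $g$ and at most $3\xi n$ other entries. Since $\delta_g\in D_g$ and $\xi$ is small, its view is accepted.

*Step 2: $S\subseteq A$ or $S\cap A=\emptyset$.* If $s\in S\cap A$ and $s'\in S\setminus A$, then

$$M(s',A)=M(s,A)+\delta_g\preceq M(s,A).$$

So the view of $s'$ is accepted, a contradiction.

Put $i=1$ if $S\subseteq A$ and $i=0$ otherwise. Put $a_X=|A\cap X|/n\in[0,\xi]$ and $a_Y=|A\cap Y|/n\in[0,\eta]$. Apart from at most $\varepsilon n$ exceptional elements of $X\cup Y$, the views divided by $n$ are within $2\varepsilon$, in each coordinate, of

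$$\begin{aligned}
Y:&\quad(1-\tau_Y+a_X+a_Y)\nu+\tau_Y\delta_{\bar p}+i\sigma\delta_p,\\
X:&\quad(1-\tau_X+a_X)\beta+a_Y\nu+\tau_X\delta_{\bar e}+i\sigma\delta_r,\\
S:&\quad(1-\tau_S)\beta+a_X\delta_r+\tau_S\delta_{\bar r}+a_Y\delta_p+i\sigma\delta_g.
\end{aligned}$$

Call a class *in* if at most $\varepsilon n$ of its elements lie outside $A$, and *out* if at most $\varepsilon n$ lie in $A$. In each of the remaining steps we approximate the non-exceptional views by vectors from a compact set. The error is controlled by constants chosen after those that define this set. So openness of $D_g$ and $D_b$, or S2, determines the verdict uniformly.

*Step 3: $S$ controls $Y$.* If $S$ is in, the views in $Y$ are within $O(\tau_Y)$ of $(1+a_X+a_Y)\nu+\sigma\delta_p$. By S1 they have the verdict of $\delta_p$. If $S$ is out, all their entries lie in the support of $\nu$, and they are within $O(\varepsilon)$ of $(1-\tau_Y+a_X+a_Y)\nu+\tau_Y\delta_{\bar p}$. By S2 they have the verdict of $\delta_{\bar p}$. Hence $Y$ is either in or out, and its state differs from that of $S$ iff $p=b$.

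*Step 4: $Y$ controls $X$.* If $Y$ is in, the views in $X$ are within $O(\tau_X)$ of $(1+a_X)\beta+\eta\nu$, which lies in $D_e$ by (3.3). If $Y$ is out, they are within $O(\sigma)$ of $(1-\tau_X+a_X)\beta+\tau_X\delta_{\bar e}$, which lies in $D_{\bar e}$ by (3.2). Hence $X$ is either in or out, and its state differs from that of $Y$ iff $e=b$.

*Step 5: $X$ controls $S$.* If $X$ is in, the views in $S$ are within $O(\tau_S)$ of $\beta+\xi\delta_r\in D_r$. If $X$ is out, they are within $O(\eta)$ of $(1-\tau_S)\beta+\tau_S\delta_{\bar r}\in D_{\bar r}$. Hence the state of $S$ differs from that of $X$ iff $r=b$.

Along the cycle $S,Y,X,S$ the state changes an odd number of times, which is impossible. ■

#### C. Linearity

*Proof of Proposition 2.2.* By the Lemma,

$$\beta+\lambda\nu\in B\quad\text{for all }\beta\in B,\text{ all switches }\nu,\text{ and all }\lambda>0. \tag{3.4}$$

In particular $B$ is a convex cone. By (3.2) it has no interior point, so it lies in a hyperplane $\psi=0$.

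The two convex sets $\Omega^*\cap\{\psi<0\}$ and $\Omega^*\cap\{\psi>0\}$ avoid $B$, so each is contained in $D_g$ or in $D_b$. Both $D_g$ and $D_b$ meet $\Omega^*$ off the hyperplane. Therefore both convex sets are nonempty, and we may choose the sign of $\psi$ so that the first lies in $D_g$ and the second in $D_b$. This proves (2.2) for lists containing both $g$ and $b$.

Now suppose that some accepted list $M$ has $\psi(M)>0$. Replacing it by $kM+\delta_g$ with $k$ large, we may assume that it contains $g$. We claim that $\nu=M/|M|$ is a switch of type $b$. For small $\lambda>0$, the vector $\nu+\lambda\delta_b$ lies in $\Omega^*\cap\{\psi>0\}\subseteq D_b$. It stays in $D_b$ as $\lambda$ grows, which gives S1. A list with entries in the support of $\nu$ and frequencies close to those of $\nu+\lambda\delta_g$ is $\preceq M$, which gives S2. But then (3.4) yields $\psi(\nu)=0$, a contradiction.

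In the same way, a rejected list $N$ with $\psi(N)<0$ may be replaced by $kN+\delta_b$. It then gives a switch of type $g$, and again contradicts (3.4). ■

**Corollary.** *Under the hypothesis of Proposition 2.2 and (3.1), the function $\psi$ is non-decreasing and $\psi(g)<0<\psi(b)$. Every function satisfying (2.2) is a non-negative multiple of $\psi$.*

*Proof.* We have seen that $\psi$ takes both signs, so $\psi(\mu)=0$ for some strictly positive vector $\mu$. Suppose $c<c'$ and $\psi(c)>\psi(c')$. Take a small rational $\theta>0$ and then a rational $\mu'$ close to $\mu$. The vector $\mu'+\theta(\delta_c-\delta_{c'})$ is proportional to a rejected list, and $\mu'-\theta(\delta_c-\delta_{c'})$ to an accepted one. This is impossible, since the first is $\preceq$ the second.

If $\psi'$ satisfies (2.2), then $\psi\psi'\ge0$ on lists, and by continuity on $\Omega$. So $\psi'$ vanishes on the hyperplane $\psi=0$ near $\mu$, and the last assertion follows. ■

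### 4. Interval Scales and $t$-clusters

Let $I=\mathbb R$. A linkage is called *equivariant* if applying an increasing affine map to all entries applies the same map to its value. This is the natural requirement when dissimilarities are measured on an interval scale. Regularity is not assumed in this section.

**Proposition 4.1.** *Let $L$ be an equivariant averaging linkage under which every matrix has a $t$-cluster for every $t$. Then one of the following holds:*

- (i) *$L(M)=(1-w)\min M+w\max M$ for some $w\in[0,1]$;*
- (ii) *for some $w\in(0,1)$ and $q\in(0,\infty)$, $L(M)$ is the root $s$ of*

$$H(s)=w\sum_{c\in M,\ c>s}(c-s)^q-(1-w)\sum_{c\in M,\ c<s}(s-c)^q; \tag{4.1}$$

- (iii) *for some $w\in(0,1)$, $L(M)$ always lies between the lower and upper $w$-quantiles of $M$.*

*Conversely, $t$-clusters always exist for* (i), *for* (ii), *and for the lower and upper quantiles.*

*Proof.* Take $t=0$. First suppose that (3.1) fails for every set $\{-1,r\}$ with $r>0$. Then all lists over $\{-1,r\}$ containing both values have the same verdict. Any list with minimum $-1$ and maximum $r$ lies entrywise between two of these, so its verdict depends only on $r$. By equivariance, for lists with minimum 0 and maximum 1, the truth of $L(M)\le s$, where $0<s<1$, depends only on $s$. So $L$ takes a single value $w$ on these lists, and (i) follows.

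Now suppose that (3.1) holds for some $\{-1,r\}$. Apply the Corollary of Section 3 to all finite sets $C$ with $\{-1,r\}\subseteq C\subset[-1,r]$, normalizing $\psi(-1)=-1$. By uniqueness these functions agree. They define a non-decreasing $\psi$ on $[-1,r]$ satisfying (2.2), with $\psi(r)>0$.

For $0<\lambda\le1$, the function $c\mapsto\psi(\lambda c)$ also satisfies (2.2), by equivariance. Hence

$$\psi(\lambda c)=\kappa(\lambda)\psi(c),\qquad\text{where }\kappa(\lambda)=-\psi(-\lambda)\ge0.$$

The function $\kappa$ is non-decreasing and multiplicative. So either $\kappa(\lambda)=\lambda^q$ with $0\le q<\infty$, or $\kappa$ vanishes on $(0,1)$.

In the latter case $\psi$ vanishes on $(0,r)$. Take a rejected list $N$ over $\{-1,r\}$ containing $-1$, and apply the map $c\mapsto(c-s)/(1+s)$ with $0<s<L(N)$. The new list is still rejected, but $\psi$ is negative on it, a contradiction.

Thus, up to a positive factor, $\psi(c)$ equals $-(1-w)|c|^q$ for $c<0$ and $wc^q$ for $c>0$, where $0<w<1$. Let $M$ be any list and $s$ a number not occurring in it. Subtract $s$ from the entries and shrink them into $[-1,r]$. By (2.2), $H(s)<0$ implies $L(M)\le s$, and $H(s)>0$ implies $L(M)>s$. For $q>0$ the function $H$ is continuous and strictly decreasing, which gives (ii). For $q=0$ we have $H(s)=|M|(w-F_M(s))$, which gives (iii).

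For the converse we check (1.3). In case (ii) and for the two quantiles, acceptance means $H(t)\le0$, $F_M(t)\ge w$, and $F_M(t)>w$, respectively. Each of these conditions, and its negation, is preserved by addition of lists. In case (i), let $\min M\le\min N$. If $\max M\ge\max N$, then $L(M+N)=L(M)$. Otherwise $L(M)\le L(M+N)\le L(N)$. ■

The functionals in (ii) are the $L_p$-quantiles of Chen (1996). Average linkage has $q=1$ and $w=1/2$. Single and complete linkage are the endpoints of (i).

For example, consider the trimmed mean, the Winsorized mean, the mean of the two quartiles, the Hodges-Lehmann estimator, and the mean of a fixed proper fraction of the nearest or farthest neighbors, all as functionals of the empirical distribution. Evaluate them on lists containing both zeros and ones, as functions of the frequency of ones. Each is non-constant, is constant on some interval, and lies strictly between 0 and 1 on some interval. These three facts exclude (i), (ii), and (iii) in turn. So each of these linkages has a matrix with no $t$-cluster for some $t$. Adding a large constant to $t$ and to all dissimilarities makes the matrix Euclidean (Cailliez 1983), and by equivariance it still has no $t$-cluster.

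### 5. Hierarchies, Covers, and $t$-clusters

Genkin and Muchnik (1993) call an ESD *ultrametric* if

$$\pi(x,A+y)\le\max\{\pi(x,A),\pi(y,A)\}\quad\text{for all }x\in A,\ y\in U. \tag{5.1}$$

They use this condition to obtain clusters that grow with $t$. We show that it is also necessary. Here the value of $L$ on the empty list is taken to be $-\infty$.

**Proposition 5.1.** *For an averaging linkage the following are equivalent:*

- (i) *for every matrix and all $t<t'$, each $t$-cluster is contained in a $t'$-cluster;*
- (ii) *for every matrix and every $t$, the $t$-clusters cover $U$;*
- (iii) *$L(M)=\max\{\min M,\ h(\max M)\}$ for a non-decreasing function $h$ with $-\infty\le h(c)\le c$;*
- (iv) *the ESD (1.2) is ultrametric for every matrix.*

*Proof.* (i) ⇒ (ii). For thresholds below all entries of the matrix, every singleton is a cluster.

(ii) ⇒ (iii). Put $h(c)=\inf\{L(N):\max N=c\}$. Then $h(c)\le c$, and truncating lists from above shows that $h$ is non-decreasing. Clearly $L(M)\ge\max\{\min M,h(\max M)\}$. Suppose the inequality is strict for some $M$, and take $t$ strictly between its two sides.

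Put $a=\min M$ and $b=\max M$. Some accepted list has maximum $b$; let $g\le t$ be its minimum. For large $K$, the list $K\delta_g+\delta_b$ is accepted and $\delta_a+K\delta_b$ is rejected. Let $U=\{x\}\cup V\cup W$, where $|V|=K$ and $|W|=K^2$. Put the dissimilarity $g$ inside $V\cup W$, $a$ between $x$ and $V$, and $b$ between $x$ and $W$.

Elements of $V$ see no entry above $t$, so they belong to every $t$-cluster. Elements of $W$ then see at least $K$ entries $g$ and at most one entry $b$, so they belong to it too. The view of $x$ is therefore $K(\delta_a+K\delta_b)$, which is rejected. Thus $x$ lies in no $t$-cluster.

(iii) ⇒ (iv). We may assume $y\notin A$. If $A=\{x\}$, both sides of (5.1) equal $d_{xy}$. Otherwise, adding $d_{xy}$ to the view of $x$ does not increase its minimum, and $h(d_{xy})\le\pi(y,A)$.

(iv) ⇒ (i). This is the argument of Genkin and Muchnik (1993, Proposition 2.5). The members of a $t$-cluster have accepted views at level $t'$. Insert non-members with accepted views one at a time. By (5.1) no member becomes rejected, so we end at a $t'$-cluster. ■

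The linkages in (iii) amount to single linkage with a bound on the diameter. A *generalized dendrogram* requires, besides existence and (i), that no $t$-cluster be a proper subset of another with the same $t$.

**Corollary.** *Complete linkage is the only averaging linkage whose $t$-clusters always form a generalized dendrogram.*

*Proof.* For complete linkage the $t$-clusters are the maximal cliques of the threshold graph, which have the required properties. Let $L$ satisfy (iii), with $t=L(M)<\max M$ for some $M$. Take two pairs of elements, with dissimilarity $\min M$ inside each pair and $\max M$ between them. Each pair is a $t$-cluster, and so is their union. ■

### 6. Cumulative Linkages and $t$-clusters

Now let $I=[0,\infty)$. A linkage is called *cumulative* if it vanishes on the empty list, is unchanged by appending a zero, and for each length is continuous and strictly increasing in every entry. The sum is the simplest example. These linkages generate ESD's that are non-decreasing in $A$. We write $M^\lambda$ for the list obtained by multiplying all entries of $M$ by $\lambda$.

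**Proposition 6.1.** *Let $L$ be cumulative and $t>0$. Every matrix has a $t$-cluster iff there is a non-decreasing $\psi:[0,\infty)\to[0,\infty]$ such that*

$$L(M)\le t\iff\psi(M)\le1. \tag{6.1}$$

*Proof.* Given (6.1), the criterion $f(A)=\sum_{\{x,y\}\subseteq A}\min\{\psi(d_{xy}),2\}-|A|$ satisfies (2.1), so the relocation procedure stops.

Conversely, suppose that $t$-clusters always exist. We may assume that some list $R$ is rejected, since otherwise $\psi=0$ serves. Call $c$ *admissible* if $\delta_c$ is accepted. All entries of an accepted list are admissible. If $M$ is accepted, continuity gives $\theta\in[0,1]$ with

$$L(R^\theta+M)=t. \tag{6.2}$$

*Step 1.* We show that there are no lists $P,Q,M,N$ such that

$$P+N,\ Q+M\text{ are accepted},\qquad P+M,\ Q+N\text{ are rejected}. \tag{6.3}$$

Suppose there are. We may take their entries to be positive, and they are all admissible. Choose $\lambda\in(0,1)$ so that $P+M^\lambda$ and $Q+N^{\lambda^2}$ are rejected. For each admissible $c>0$, (6.2) gives a list $R_c$ with $L(R_c+\delta_{\lambda c})=t$. Then $R_c+\delta_c$ is rejected.

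Take two elements $x,y$. For each entry $c$ of $M$, create a path from $y$ to $x$ with successive dissimilarities $c,\lambda c$. For each entry $c$ of $N$, create a path from $x$ to $y$ with successive dissimilarities $c,\lambda c,\lambda^2c$. Attach new pendant elements whose dissimilarities form the list $P$ at $x$, the list $Q$ at $y$, and the list $R_a$ at each inner element of a path entered with dissimilarity $a$. All other dissimilarities are zero.

Let $A$ be a $t$-cluster. A pendant element sees at most one nonzero entry, which is admissible, so it belongs to $A$. By the choice of $R_a$, an inner element belongs to $A$ iff its predecessor does not.

If $y\in A$, the nonzero entries seen by $x$ form a sublist of $P+N$. If $y\notin A$, they include $P+M^\lambda$. Hence $x\in A$ iff $y\in A$. If $x\notin A$, the nonzero entries seen by $y$ form a sublist of $Q+M$. If $x\in A$, they include $Q+N^{\lambda^2}$. Hence $y\in A$ iff $x\notin A$, a contradiction.

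*Step 2.* Write $M\sqsubseteq N$ if $P+M$ is accepted whenever $P+N$ is. This relation is transitive, and two instances of it may be added. By Step 1, any two lists are comparable. We need the following observation.

(O) *Let $L(M)<t$, and let $N$ arise from $M$ by increasing an entry. Then $M'\sqsubseteq N$ for every list $M'$ entrywise close enough to $M$.*

Indeed, take $\theta$ slightly smaller than in (6.2), and put $P=R^\theta$. Then $L(P+M)<t<L(P+N)$. The first inequality persists for $M'$, so $N\sqsubseteq M'$ is false, and (O) follows.

Let $a$ be the supremum of the numbers $c$ for which all the lists $k\delta_c$ are accepted. It is finite, and by continuity all the lists $k\delta_a$ are accepted. If $a>0$, apply (O) to $\delta_a+\delta_0$ and $2\delta_a$. We obtain $\delta_c\sqsubseteq2\delta_a$ for some $c>a$, and so $k\delta_c\sqsubseteq2k\delta_a$ for all $k$, a contradiction. Thus $a=0$.

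*Step 3.* For every large $n$ there is now $e_n>0$ with $L(n\delta_{e_n})=t$. The list $k\delta_{e_n}$ is accepted iff $k\le n$. For admissible $c$, let $k_n(c)\in\{0,\dots,n\}$ be the greatest $k$ with $k\delta_{e_n}\sqsubseteq\delta_c$. Comparability and addition give, for lists with admissible entries,

$$k_n(M)\,\delta_{e_n}\ \sqsubseteq\ M\ \sqsubseteq\ (k_n(M)+|M|)\,\delta_{e_n}.$$

The functions $k_n/n$ are non-decreasing and bounded. By Helly's selection theorem, a subsequence converges pointwise to a function $\psi$. Put $\psi=\infty$ on inadmissible values. Then $\psi(M)>1$ implies rejection, and $\psi(M)<1$ implies acceptance. By Step 2, $\psi(c)>0$ for all $c>0$.

It remains to show that a rejected list $M$ with admissible entries has $\psi(M)>1$. Lower a positive entry $c$ to $c'$, so slightly that the new list $M'$ is still rejected. Then $\psi(M')\ge1$. By (O), $\delta_{c'}+\delta_\gamma\sqsubseteq\delta_c$ for some $\gamma>0$. Hence $k_n(c)\ge k_n(c')+k_n(\gamma)$, so $\psi(c)>\psi(c')$ and $\psi(M)>1$. ■

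If $L$ is also positively homogeneous, for instance a symmetric norm, then guaranteed existence forces the Orlicz form $L(M)=\inf\{s>0:\sum_{c\in M}\psi(c/s)\le1\}$.

For example, let $L$ be the sum of the entries plus the largest entry. Each of these two terms alone guarantees $t$-clusters. However, with $t=9$, the lists $P=N=\delta_3$ and $Q=M=4\delta_1$ satisfy (6.3), and Step 1 produces a matrix with no $t$-cluster.

### 7. Summary

We have solved the existence problem for $t$-clusters for regular averaging linkages and for cumulative linkages. In both classes, clusters are guaranteed exactly when they are the local optima of a criterion additive over pairs. Among averages this is equivalent to space conservation, so the fixed point definition, the optimization definition, and a classical condition from agglomerative clustering select the same linkages.

Two of the sufficient conditions of Genkin and Muchnik thus turn out to be necessary. Integrability, in the sense of (2.1), is necessary for existence. Ultrametricity is necessary for the clusters of an average to be nested or to form a cover.

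Two questions remain open. For averaging linkages that are not regular, Proposition 2.2 does not decide the ties $\psi(M)=0$, and we do not know whether every violation of (1.3) confined to ties destroys existence. Also, ESD's that depend on the dissimilarities inside the cluster, such as the distance to a centroid, are not of the form (1.2) and are not covered here.

### References

- CAILLIEZ, F. (1983), "The Analytical Solution of the Additive Constant Problem," *Psychometrika*, 48, 305-308.
- CHEN, Z. (1996), "Conditional $L_p$-quantiles and Their Application to the Testing of Symmetry in Non-parametric Regression," *Statistics and Probability Letters*, 29, 107-115.
- CHEN, Z., and VAN NESS, J.W. (1996), "Space-Conserving Agglomerative Algorithms," *Journal of Classification*, 13, 157-168.
- DEKEL, E. (1986), "An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom," *Journal of Economic Theory*, 40, 304-318.
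- FERNÁNDEZ, A., and GÓMEZ, S. (2020), "Versatile Linkage: A Family of Space-Conserving Strategies for Agglomerative Hierarchical Clustering," *Journal of Classification*, 37, 584-597.
- GENKIN, A.V., and MUCHNIK, I.B. (1993), "Fixed Points Approach to Clustering," *Journal of Classification*, 10, 219-240.
- GNEITING, T. (2011), "Making and Evaluating Point Forecasts," *Journal of the American Statistical Association*, 106, 746-762.
- GOPALAKRISHNAN, R., MARDEN, J.R., and WIERMAN, A. (2014), "Potential Games Are Necessary to Ensure Pure Nash Equilibria in Cost Sharing Games," *Mathematics of Operations Research*, 39, 1252-1296.
- HARKS, T., and KLIMM, M. (2012), "On the Existence of Pure Nash Equilibria in Weighted Congestion Games," *Mathematics of Operations Research*, 37, 419-436.
- HENNIG, C. (2002), "Fixed Point Clusters for Linear Regression: Computation and Comparison," *Journal of Classification*, 19, 249-276.
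- HOEFFDING, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13-30.
- HOPFIELD, J.J. (1982), "Neural Networks and Physical Systems with Emergent Collective Computational Abilities," *Proceedings of the National Academy of Sciences*, 79, 2554-2558.
- KEMPNER, Y., MIRKIN, B., and MUCHNIK, I. (1997), "Monotone Linkage Clustering and Quasi-Concave Set Functions," *Applied Mathematics Letters*, 10(4), 19-24.
- LANCE, G.N., and WILLIAMS, W.T. (1967), "A General Theory of Classificatory Sorting Strategies: 1. Hierarchical Systems," *Computer Journal*, 9, 373-380.
- MIRKIN, B.G. (1987), "Additive Clustering and Qualitative Factor Analysis Methods for Similarity Matrices," *Journal of Classification*, 4, 7-31.
- NEARY, P.R. (2026), "When Are Complements and Substitutes Dual?" arXiv:2610.39844.
- PÁLES, Zs. (1982), "Characterization of Quasideviation Means," *Acta Mathematica Academiae Scientiarum Hungaricae*, 40, 243-260.
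- WEBER, S. (2006), "Distribution-Invariant Risk Measures, Information, and Dynamic Consistency," *Mathematical Finance*, 16, 419-441.
- YAGER, R.R. (2000), "Intelligent Control of the Hierarchical Agglomerative Clustering Process," *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 30, 835-845.
- YOUNG, H.P. (1975), "Social Choice Scoring Functions," *SIAM Journal on Applied Mathematics*, 28, 824-838.
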